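# Detecting Interactions between Binary Risk Factors under Unknown Differential Misclassification: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** The Asymmetric Independence Model (AIM) of Yu et al. tolerates surrogate measurements only under an independence condition. When the causal factors are correlated, misclassification creates false interactions under both AIM and logistic regression (LR). We show that dependence can also be used to remove these errors, without validation data, replicates or instruments. All $N$ binary factors may be misclassified, at unknown rates that differ between cases and controls. The errors must be conditionally independent and bounded away from pure noise. We consider disease models with interactions of bounded order and a predictor of size $O(\log N)$, and construct an interaction test whose finite-sample level holds for every joint law of the factors. Suppose further that $N$ is large, that each factor's odds ratio varies by at least an inverse polynomial amount with the other factors, and that the law of the factors receives a small random perturbation of bounded order. Then polynomially many subjects suffice to recover all error rates and the true odds function. For the additive, rare-disease form of AIM, recovery also takes polynomial time. Without any perturbation, main-effects AIM with nonzero effects identifies the error rates, the effects and the prevalence under every law in an explicit class of pairwise Markov fields. Main-effects LR fails to identify its non-null odds ratios under every positive law.

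# 1 Introduction

A test for interaction compares the joint effect of several risk factors with the effect expected if they acted separately. In practice the test is applied to markers, questionnaires and other surrogates. Its conclusion says something about mechanism only if measurement error could not have produced it.

**AIM for Interaction Detection**

This concern led Yu, Miller, Langefeld, Herrington and Wang to propose AIM as a null model (Yu(2015)). In AIM the log-probability of health is additive in the factors, as in the independent action and noisy-OR models (Weinberg(1986)), (Pearl(1988)). They proved that this form survives missing factors, surrogates and disease subtypes, each under an independence assumption.

Their surrogate theorem has two restrictions. Each causal factor must be independent of the others given its own surrogate, and the errors must not depend on disease status. Their simulations show inflated type I error when the first restriction fails. The second excludes recall bias, a standard concern in case-control studies.

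**Invalidity of AIM and LR when the Causal Factors Are Correlated**

The distortion can be large. Let two factors be both absent with probability 0.45, both present with probability 0.45, and in each mixed state with probability 0.05. Let the probability of health be $0.99\times0.95^k$ when $k$ factors are present, so that AIM holds exactly. Record each factor with sensitivity 1 and specificity 0.8.

| Factors present | 0 | 1 | 2 |
|---|---|---|---|
| Risk given the true factors | 0.0100 | 0.0595 | 0.1065 |
| Risk given the recorded factors | 0.0100 | 0.0277 | 0.1010 |

Table 1. Misclassification of two correlated factors that do not interact.

From the first two recorded risks, AIM predicts 0.0450 for the third and LR predicts 0.0743. Both report synergy where there is none.

In the next section we estimate the errors together with the disease model, leaving the joint law of the factors unrestricted. Theorem 1, the main result, shows that this needs only polynomially many subjects once that law is slightly perturbed, although the table has $2^N$ cells. It requires odds ratios that vary with the other factors. AIM has this property and main-effects LR does not. Theorem 2 gives a polynomial-time algorithm for additive odds. Theorems 3 and 4 contrast AIM and LR without any perturbation.

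# 2 Inference from Misclassified Factors

Let $X\in\{-1,1\}^N$ be the true factors, $Z\in\{-1,1\}^N$ their surrogates, and $C\in\{0,1\}$ the disease status. Put $\chi_U(x)=\prod_{i\in U}x_i$. We identify a function $\phi$ on the cube with its multilinear polynomial $\sum_U\hat\phi(U)\chi_U$. Its uniform average is $\langle\phi\rangle$, and $\|\phi\|_2^2=\langle\phi^2\rangle$. Its *sections* $\phi_{i,+}$ and $\phi_{i,-}$ are obtained by setting $x_i=\pm1$.

**Assumption 1:** The $Z_i$ are independent given $(X,C)$, and
$$E[Z_i\mid X,C]=a_i^C+b_i^CX_i,\qquad |a_i^C|+b_i^C\le1,\qquad b_i^C\ge b_0,$$
where $b_0>0$ is known and the $4N$ numbers $a_i^C,b_i^C$ are not.

Here $b_i^C$ is sensitivity plus specificity minus one. The errors in each group define a *channel*, which acts on functions by coordinatewise substitution:
$$(A\phi)(x)=\phi(a+bx),\qquad (A^{-1}\phi)(z)=\phi\big((z-a)/b\big).$$
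Thus $E[\phi(Z)\mid X,C]=(A^C\phi)(X)$. A subscript on $A$ restricts the substitution to the indicated coordinates. The errors are *nondifferential* if $A^0=A^1$.

**Assumption 2:** We observe $n$ independent copies of $(Z,C)$, where
$$P(X=x,C=0)=\mu(x)/\kappa,\qquad P(X=x,C=1)=o(x)\mu(x)/\kappa .$$
Here $\mu$ is the unknown law of the factors among controls, $o>0$ is the odds function in the sampled population, and $\kappa=1+E_\mu o$.

**Disease Models**

Let $g$ be a polynomial of degree at most $d$ with $\|g\|_\infty\le g_0\log N$. The two models of main interest are
$$\text{LR:}\quad o=e^{g};\qquad\qquad \text{AIM:}\quad o=\frac{e^{ug}-1}{u},\quad g>0,\quad 0\le u\le1. \tag{1}$$
In AIM the population probability of health is $e^{-ug}$. The parameter $u$ is the sampling probability of a control divided by that of a case, and it may be unknown. The rare-disease limit $u=0$ is the *additive* model $o=g$. In each model, absence of interaction means $\deg g\le1$.

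Our main result holds for a wider class. For $\Lambda\ge1$ let
$$\|\phi\|_{[\Lambda]}=\inf\Big\{\sum_k\Lambda^k\|\phi_k\|_\infty:\ \phi=\sum_k\phi_k,\ \deg\phi_k\le k\Big\},$$
and put $\Lambda_0=(4/b_0)^4$. For an integer $c\ge1$, call a model $\{o_\beta\}$ *$c$-regular* if $\beta$ ranges over a subset of $[-N^c,N^c]^m$ with $m\le N^c$, and
$$\|o_\beta\|_{[\Lambda_0]}\le N^c,\qquad \|o_\beta-o_{\beta'}\|_{[\Lambda_0]}\le N^c|\beta-\beta'|_\infty .$$
This norm is submultiplicative, and $\|g\|_{[\Lambda_0]}\le\Lambda_0^dg_0\log N$. Expanding the exponential therefore shows that both models in (1) are $c$-regular, with $c$ depending only on $b_0,d,g_0$.

Write $\theta=(\beta,A^0,A^1)$ for the true parameter and $\bar\theta$ for a candidate. We call them *$\varepsilon$-close* if all their channel parameters differ by at most $\varepsilon$ and $\|o-\bar o\|_2\le\varepsilon$.

**Estimation and Hypothesis Testing**

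For a function $\psi$, define
$$m_{\bar\theta,\psi}(Z,C)=C\,\psi(Z)-(1-C)\big[(\bar A^0)^{-1}(\bar o\cdot\bar A^1\psi)\big](Z).$$
By Assumptions 1 and 2,
$$\kappa\,E\,m_{\bar\theta,\psi}=E_\mu[R\psi],\qquad R\psi=o\cdot A^1\psi-A^0(\bar A^0)^{-1}(\bar o\cdot\bar A^1\psi). \tag{2}$$
This vanishes at $\bar\theta=\theta$, whatever $\mu$ is.

For an integer $t$, let $\mathcal T$ consist of all functions $A^{-1}(\chi_Uf)$, where $A$ is a channel, $|U|\le t$, and $f$ is an odds function of the model or a section of one. With $E_n$ the sample mean, define
$$\mathcal C=\Big\{\bar\theta:\ \sup_{\psi\in\mathcal T}|E_n m_{\bar\theta,\psi}|\le\rho_n\Big\},\qquad \rho_n=N^{K_0}\sqrt{\log(n/\alpha)/n}.$$
We reject a null submodel when $\mathcal C$ contains none of its parameters. The law $\mu$ is never estimated.

**Two Conditions for Recovery**

The first condition concerns the odds. Put
$$\Gamma_i(o)=\min_{s^2+s'^2=1}\|s\,o_{i,+}+s'o_{i,-}\|_2 .$$
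This is zero exactly when the odds ratio of factor $i$ does not depend on the other factors.

For main-effects AIM with slopes $\beta_j$, every $2\times2$ subtable of $o$ in coordinates $i,j$ has determinant of absolute value at least $4|\sinh(u\beta_i)\sinh(u\beta_j)|/u^2\ge4|\beta_i\beta_j|$. Hence $\Gamma_i(o)\ge|\beta_i\beta_j|/\|o\|_\infty$ for any $j\ne i$.

The second condition concerns $\mu$. Some condition is needed. If the factors are independent in the population and the errors are nondifferential, Theorem 2 of (Yu(2015)) shows that AIM data are explained equally well by no errors and attenuated effects.

We therefore start from an *arbitrary* law $\mu_0$ and perturb it. Let $D$ be the number of sets $U$ with $1\le|U|\le t$, and let $\xi$ be uniform on $[-1,1]^D$. The *$(\eta,t)$-perturbation* of $\mu_0$ is
$$\mu=(1-\eta)\mu_0+\eta\,2^{-N}\Big(1+\frac1{2D}\sum_{1\le|U|\le t}\xi_U\chi_U\Big). \tag{3}$$
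It is within $\eta$ of $\mu_0$ in total variation, and $\mu\ge(\eta/2)2^{-N}$. The investigator knows neither $\mu_0$ nor $\xi$.

**Recovery with Polynomially Many Subjects**

**Theorem 1:** *Fix $b_0$ and $c$, and put $t=5c+2$. There are constants $K_0,K$ such that the following holds under Assumptions 1 and 2, for every $N\ge K$, every $c$-regular model and all $\varepsilon,\alpha,\eta\in(0,1/2]$.*

*(a) For every law $\mu$, every $\theta$ and every $n$, the set $\mathcal C$ contains $\theta$ with probability at least $1-\alpha$.*

*(b) For every $\mu_0$, with probability at least $1-\alpha$ over $\xi$, the law (3) has the following property. If $\theta$ satisfies $\min_i\Gamma_i(o)\ge N^{-c}$ and*
$$n\ge\big(N/(\varepsilon\alpha\eta)\big)^K,$$
*then, with probability at least $1-\alpha$ over the sample, $\mathcal C$ contains $\theta$ and all its members are $\varepsilon$-close to $\theta$.*

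*(c) If both $\theta$ and the candidates are restricted to nondifferential errors, (b) holds with $\Gamma_i(o)$ replaced by $\|o_{i,+}-o_{i,-}\|_2$.*

*Proof:* See Appendix A.

*Comments:*

1) By (a), the test of the AIM null has level $\alpha$ under any correlation, any errors satisfying Assumption 1, and unknown $u$. Missing AIM factors that are independent of $X$ only multiply the probability of health by a constant. Conditionally independent AIM subtypes also preserve the null (Yu(2015), Theorem 3). Both are thus covered as long as the resulting $g$ obeys its bound.

2) Under the conditions of (b), the test has power at least $1-\alpha$ against every odds function of the model at $\|\cdot\|_2$-distance more than $\varepsilon$ from the null.

3) Closeness of the odds gives closeness of every interaction coefficient of $g$. The error is at most $\varepsilon$ for AIM with known $u$, including the additive model, and at most $\varepsilon N^{g_0}$ for LR.

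**Recovery in Polynomial Time**

Computing $\mathcal C$ is a nonconvex problem. For additive odds it can be replaced by linear programs.

**Theorem 2:** *Fix $b_0$, $c$ and $d\ge1$, and let $N$ be sufficiently large. Under Assumptions 1 and 2, let $\mu$ be the $(\eta,5d+5)$-perturbation of any law. Suppose that $\deg o\le d$, $\|o\|_\infty\le N^c$ and $\min_i\Gamma_i(o)\ge N^{-c}$. There is an algorithm, with sample size and running time polynomial in $N/(\varepsilon\alpha\eta)$, that returns an estimate $\varepsilon$-close to $\theta$ with probability at least $1-2\alpha$ over $\xi$ and the sample.*

*Proof:* See Appendix B.

**Identification under Pairwise Dependence**

For AIM itself, ordinary pairwise correlation can replace the perturbation. Let $\mathcal G$ be a graph with minimum degree at least two, no cycle of length three or four, and three vertices at mutual distance at least five. Any cycle on $N\ge15$ vertices is an example.

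**Theorem 3:** *Under Assumptions 1 and 2, suppose that*
$$\mu(x)\propto\exp\Big(\sum_ih_ix_i+\sum_{ij\in\mathcal G}J_{ij}x_ix_j\Big)$$
*with every $J_{ij}\ne0$, and that $o$ is a main-effects AIM with $u>0$ and all slopes nonzero. Suppose the same law of $(Z,C)$ arises from an arbitrary law $\bar\mu$, channels $\bar A^0,\bar A^1$, and a main-effects AIM with $\bar u>0$. Then*
$$(\bar\mu,\bar A^0,\bar A^1,\bar g,\bar u)=(\mu,A^0,A^1,g,u).$$
*In particular the population odds of disease, $uP(C=1)/P(C=0)$, are identified.*

*Proof:* See Appendix C.

**Failure of Identification under LR**

The condition on $\Gamma_i$ cannot be dropped from Theorem 1.

**Theorem 4:** *Under Assumptions 1 and 2, suppose that $\mu>0$, that $b_i^0,b_i^1>b_0$, and that factor $i$ has a constant odds ratio $\omega\ne1$. For all small $\delta>0$, multiplying $o$ by $1-\delta+\delta\omega$ on $\{x_i=-1\}$ can be compensated by changing $\mu$ and the channels, so that the law of $(Z,C)$ is unchanged. Thus main-effects LR does not identify $\omega$ under differential errors.*

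*Proof:* See Appendix D.

# 3 Related Work and Discussion

Misclassification has long been known to distort effect modification (Greenland(1980)). In genetics, correlated and imperfectly measured factors produce spurious gene-environment interactions and "phantom epistasis" (Dudbridge(2014)), (de los Campos(2019)).

Standard corrections use a validation sample or an auxiliary variable (Mahajan(2006)), (Hu(2008)). Identification without such information is known for one misclassified regressor under restrictions on the outcome distribution (Chen(2008)), (Hahn(2016)), and for one continuous regressor with classical error (Schennach(2013)).

The closest work on many regressors is (Ben-Moshe(2020)), which characterizes identification of linear regressions with classical errors in all variables. That paper points to nonlinear functions of several mismeasured regressors, without side information, as an unsolved case. Theorem 1 treats a binary counterpart of that case in the smoothed setting. It also permits outcome-dependent errors and bounds the sample size.

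Several ingredients are borrowed:

- Applying $A^{-1}$ is the corrected-score device (Nakamura(1990)), and inverting a moment test follows (Anderson(1949)).
- The use of a random perturbation follows smoothed analysis (Spielman(2004)), (Kalai(2009)).
- Lemma 2 below is a net and small-ball argument of the kind used for random matrices (Rudelson(2009)).
- Treating an unknown local operator as a linear unknown comes from Hamiltonian learning (Bairey(2019)).
- Appendix C adapts the idea of uniqueness from three views (Kruskal(1977)), (Allman(2009)).

The step that makes the problem tractable is identity (4). It exhibits many low-order directions in the law of the factors along which the candidate's odds function cancels entirely, while any mistake in its error rates remains visible.

The results have limits. The polynomial exponents are large, and we make no claim about performance at present study sizes. Polynomial time is proved only for additive odds. Errors that are correlated across factors are not covered, nor are correlated missing factors that have no surrogate.

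# 4 Conclusions

Correlation between causal factors invalidates interaction tests applied directly to surrogates. Under conditionally independent errors, a valid test nevertheless exists for every joint law and every regular model. For slightly perturbed laws, and odds ratios that vary sufficiently, the same procedure recovers the error rates and the true odds from polynomially many subjects. Theorems 3 and 4 also give a new reason for the preference expressed in (Yu(2015)): with suitably dependent factors, main-effects AIM can separate recall bias from true effects, whereas main-effects LR cannot.

# 5 Supplementary

In Appendices A and B, implied constants depend only on $b_0$, $c$ and, in Appendix B, $d$. Put $\lambda=2/b_0$.

**Appendix A: Proof of Theorem 1**

We state three lemmas, deduce the theorem, and then prove the lemmas.

*Lemma 1:* Let $(T\phi)(x)=\phi(a+bx)$, where $|a_i|+|b_i|\le\lambda$ for all $i$. Then $\|T\phi\|_{[\Lambda]}\le\|\phi\|_{[2\lambda\Lambda]}$. If the parameters of two such maps differ by at most $\delta$, then $\|(T-T')\phi\|_{[\Lambda]}\le N\delta\|\phi\|_{[2\lambda\Lambda]}$.

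Channels and their inverses are maps of this form. The norms dominate $\|\cdot\|_\infty$ and do not increase when a section is taken. Every expression below has at most four nested substitutions, and $\Lambda_0=(2\lambda)^4$. Hence all the functions $m_{\bar\theta,\psi}$ and $R\psi$ used below are bounded by $N^{O(1)}$ and are $N^{O(1)}$-Lipschitz in their parameters, in the supremum norm.

*Lemma 2:* Let $\xi$ be uniform on $[-1,1]^D$, let $L\ge1\ge\sigma>0$, and let $\Theta\subset[-L,L]^p$. For $\vartheta\in\Theta$, let $F_\vartheta(\xi)=f_\vartheta+M_\vartheta\xi$ take values in a Euclidean space. Suppose that $F_\vartheta(\xi)$ is $L$-Lipschitz in $\vartheta$, for the norm $|\cdot|_\infty$ and every $\xi$. Suppose also that every $M_\vartheta$ has at least $2p$ singular values not smaller than $\sigma$. Then, with probability at least $1-\alpha$,
$$|F_\vartheta(\xi)|>\frac{\alpha\sigma^2}{12L^2D}\qquad\text{for all }\vartheta\in\Theta .$$

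For the third lemma, fix $\theta,\bar\theta$, a factor $i$ and a sign $e$. Let $1_e$ be the indicator of $x_i=e$. Define the following functions of $x_i$:
$$r^j=A_i^j(\bar A_i^j)^{-1}1_e\quad(j=0,1),\qquad v(x_i)=x_i\,r^0(-x_i).$$
They are bounded by $O(1)$. Put
$$s_+=r^0(-1)r^1(1),\qquad s_-=r^0(1)r^1(-1),\qquad s_{i,e}=\max(|s_+|,|s_-|),$$
$$w=\tfrac12\,(s_+o_{i,+}-s_-o_{i,-}).$$

*Lemma 3:* (i) If $\phi$ and $\zeta$ do not depend on $x_i$, and $\psi=(A^1)^{-1}(r^1\phi)$, then
$$\langle v\,\zeta\,R\psi\rangle=\langle w\,\phi\,\zeta\rangle. \tag{4}$$
(ii) The four channel parameters of factor $i$ differ between $\theta$ and $\bar\theta$ by $O(\max_e s_{i,e})$.

*Step 1: coverage.* The functions $m_{\bar\theta,\psi}$ form $N^{O(1)}$ Lipschitz families, each with $N^{O(1)}$ parameters of size $N^{O(1)}$. They therefore have a $1/n$-net in the supremum norm whose log-cardinality is at most $N^{O(1)}\log(2n)$. For a suitable $K_0$, Hoeffding's inequality and a union bound give
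$$\sup_{\bar\theta,\psi}|(E_n-E)m_{\bar\theta,\psi}|\le\rho_n$$
with probability at least $1-\alpha$. On this event $\theta\in\mathcal C$ by (2), which proves (a). On the same event every $\bar\theta\in\mathcal C$ satisfies
$$\sup_{\psi\in\mathcal T}|E_\mu R\psi|\le2\kappa\rho_n\le4N^c\rho_n. \tag{5}$$

*Step 2: a wrong channel is visible in many directions.* Fix $\delta\in(0,1)$, $i$ and $e$. Let $\Theta$ be the set of pairs $(\theta,\bar\theta)$ with $\Gamma_i(o)\ge N^{-c}$ and $s_{i,e}\ge\delta$. A pair has $p\le2(N^c+4N)\le10N^c$ coordinates. On $\Theta$,
$$\|w\|_2\ge\tfrac12s_{i,e}N^{-c},\qquad\|w\|_\infty\le s_{i,e}N^c. \tag{6}$$

Let $V$ range over the $\ell=\binom{N-1}{t-1}$ sets of size $t-1$ that avoid $i$. Put
$$\psi_V=(A^1)^{-1}(r^1w\chi_V),\qquad F_{\theta,\bar\theta}(\xi)=(E_\mu R\psi_V)_V .$$
Each $\psi_V$ is a combination of four members of $\mathcal T$, with coefficients $O(1)$. By (3), $F$ is affine in $\xi$, with linear part
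$$M_{V,U}=\frac{\eta}{2D}\langle\chi_UR\psi_V\rangle .$$

Let $\Xi$ be the $D\times\ell$ matrix whose column $V'$ lists the coefficients of $v\chi_{V'}$. This column is supported on the two sets $V'$ and $V'\cup\{i\}$. The columns are thus orthogonal, and $\|\Xi\|=O(1)$. By (4),
$$M\Xi=\frac{\eta}{2D}\,G,\qquad G_{V,V'}=\langle w^2\chi_V\chi_{V'}\rangle .$$

The eigenvalues of $G$ lie in $[0,\|w\|_\infty^2]$ and have average $\|w\|_2^2$. So the number of eigenvalues that are at least $\|w\|_2^2/2$ is at least
$$\frac{\ell\,\|w\|_2^2}{2\|w\|_\infty^2}\ge\frac{\ell}{8N^{4c}} .$$
Since $t-1=5c+1$, this exceeds $2p$ for large $N$. Hence $M$ has at least $2p$ singular values not smaller than $\eta\delta^2N^{-O(1)}$.

*Step 3: recovery of the channels.* Apply Lemma 2, with failure probability $\alpha/(2N)$, to each of the $2N$ choices of $(i,e)$. With probability at least $1-\alpha$ over $\xi$, every pair in every one of the sets $\Theta$ satisfies
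$$\sup_{\psi\in\mathcal T}|E_\mu R\psi|\ge\alpha\eta^2\delta^4N^{-O(1)}. \tag{7}$$
This event does not depend on $\theta$.

If $4N^c\rho_n$ is smaller than the right side of (7), then (5) forces $s_{i,e}<\delta$ for all $i$, $e$ and $\bar\theta\in\mathcal C$. By Lemma 3(ii), all channel parameters are then correct to within $O(\delta)$.

*Step 4: recovery of the odds.* Take $\psi=(A^1)^{-1}(o-\bar o)$, a difference of two members of $\mathcal T$. If the candidate channels were exact, (2) would give $R\psi=(o-\bar o)^2$. By the Lipschitz bound and (5),
$$\frac\eta2\|o-\bar o\|_2^2\le E_\mu(o-\bar o)^2\le N^{O(1)}(\delta+\rho_n).$$
Choose $\delta=\eta\varepsilon^2N^{-K_1}$ with $K_1$ a large constant, and then $K$ large. This proves (b).

For (c), nondifferential errors give $r^0=r^1$, so $s_+=s_-$. Then (6) follows from $\|o_{i,+}-o_{i,-}\|_2\ge N^{-c}$. This was the only use of $\Gamma_i$. Q.E.D.

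*Proof of Lemma 1:* Let $\deg\phi\le k$ and $|y|_\infty\le\lambda$. A multilinear polynomial is bounded on $[-1,1]^N$ by its largest absolute value at a vertex. So $s\mapsto\phi(sy/\lambda)$ is a polynomial of degree at most $k$, bounded by $\|\phi\|_\infty$ on $[-1,1]$. The extremal property of Chebyshev polynomials gives $|\phi(y)|\le(2\lambda)^k\|\phi\|_\infty$. Since $T$ does not raise degrees, the first claim follows.

The function $T\phi$ is affine in each pair $(a_i,b_i)$. Evaluating at $(\pm\lambda,0)$ and $(0,\pm\lambda)$ bounds both partial derivatives, in the norm $\|\cdot\|_{[\Lambda]}$, by $\|\phi\|_{[2\lambda\Lambda]}/\lambda$. Change one pair at a time and use $\lambda\ge2$. Q.E.D.

*Proof of Lemma 2:* Put $\tau=\alpha\sigma^2/(12L^2D)$ and fix $\vartheta$. By the singular value decomposition, $|F_\vartheta(\xi)|\le2\tau$ confines $Q\xi$ to a fixed cube of side $4\tau/\sigma$, where $Q$ is a $2p\times D$ matrix with orthonormal rows.

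By the Cauchy–Binet formula, some maximal minor of $Q$ has absolute value at least $D^{-p}$. Condition on the coordinates of $\xi$ outside this minor. A change of variables bounds the probability of the event by $(4D\tau^2/\sigma^2)^p$.

The set $\Theta$ contains a $\tau/L$-net with at most $(3L^2/\tau)^p$ points. If $|F_\vartheta(\xi)|\le\tau$ for some $\vartheta$, then $|F|\le2\tau$ at some point of the net. This has probability at most $(12L^2D\tau/\sigma^2)^p\le\alpha$. Q.E.D.

*Proof of Lemma 3:* (i) Substitutions act on each coordinate separately, and $\bar A_i^1(A_i^1)^{-1}r^1=1_e$. So $\bar A^1\psi$ is $1_e$ times a function free of $x_i$. The same is then true of $\bar o\cdot\bar A^1\psi$, whatever $\bar o$ is. Therefore
$$R\psi=o\,r^1\phi-r^0\phi', \tag{8}$$
where $\phi'$ is free of $x_i$. Multiply by $v$ and average over $x_i$. The average of $vr^0$ is zero, and the average of $v\,o\,r^1$ is $w$. This gives (4).

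(ii) We have $r^j(\pm1)=(1+ey^j_\pm)/2$, where
$$y_\pm^j=(a_i^j\pm b_i^j-\bar a_i^j)/\bar b_i^j,\qquad |y^j_\pm|\le\lambda,\qquad y_+^j-y_-^j\ge2b_0 .$$
Let $\delta=\max_es_{i,e}$, and let $\{y,y'\}$ be either $\{y_-^0,y_+^1\}$ or $\{y_+^0,y_-^1\}$. Then $|1+yy'+e(y+y')|\le4\delta$ for both signs $e$. Hence $|1+yy'|\le4\delta$ and $|y+y'|\le4\delta$, so $|1-y^2|\le4(1+\lambda)\delta$.

All four numbers $y^j_\pm$ are thus within $O(\delta)$ of $\{-1,1\}$. If $\delta$ is below a small constant, the gap $2b_0$ forces $y_\pm^j=\pm1+O(\delta)$, which is the claim. For larger $\delta$ the claim is trivial. Q.E.D.

**Appendix B: Proof of Theorem 2**

We recover the channels one factor at a time. Fix $i$ and a set $S\ni i$ of size $k=3d+5$, and let $Y$ be its complement. The order of the perturbation is $t=k+2d$. We search over the channels on $S$ and make all other unknowns linear.

*Step 1: the linear programs.* For each coordinate in $Y$, fix a basis of the $2\times2$ matrices that contains the identity. There are two kinds of unknowns:

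- An operator $H$, which is a linear combination of tensor products having at most $d$ non-identity factors. A non-identity factor is multiplication by $x_j$ if $j\in S$, and a basis matrix if $j\in Y$. The coefficients are bounded by $N^{K_2}$.
- For each $W\subset Y$ with $|W|=d$, a polynomial $q_W$ in $z_W$. Its coefficients are bounded by $\lambda^d$, and $\hat q_W(W)\ge b_0^d$.

Given candidate channels $\bar A_S^0,\bar A_S^1$ on $S$ and a function $\varphi$ of $x_S$, put
$$m_{\varphi,W}=C\,\big[q_W\,(\bar A_S^1)^{-1}\varphi\big](Z)-(1-C)\big[(\bar A_S^0)^{-1}H(\varphi\chi_W)\big](Z).$$
Minimizing $\max_{J\subset S,\,W}|E_nm_{\chi_J,W}|$ over $(H,q)$ is a linear program of polynomial size. Solve it at each point of a $\gamma$-net of the $4k$ channel parameters on $S$. Report the parameters of factor $i$ at a point where the minimum is smallest.

To bound this minimum, take the true channels on $S$ and
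$$H\phi=(A_Y^0)^{-1}(o\cdot A_Y^0\phi),\qquad q_W=(A_Y^1)^{-1}A_Y^0\chi_W .$$
Expanding $o$ in monomials shows that this choice is feasible for a suitable constant $K_2$. Both terms of $\kappa Em_{\varphi,W}$ then equal $E_\mu[o\,\varphi\,A_Y^0\chi_W]$, so all the population moments vanish.

Every moment is a combination, with coefficients $N^{O(1)}$, of the means of $C\chi_U(Z)$ and $(1-C)\chi_U(Z)$ with $|U|\le t$. With $O(\gamma^{-2}\log(N/\alpha))$ subjects, these means are all accurate to $\gamma$ with probability at least $1-\alpha$. The selected solution then satisfies
$$\max_{J,W}|Em_{\chi_J,W}|\le N^{O(1)}\gamma. \tag{9}$$

*Step 2: the cancellation survives.* Fix $e$, and define $r^j,v,w,s_{i,e}$ as in Appendix A. They involve the candidate only through its channels at $i$. For $J\subset S\setminus\{i\}$ put
$$\varphi_J=\bar A_S^1(A_S^1)^{-1}(r^1\chi_J),\qquad \tilde q_W=A_Y^1q_W .$$
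The function $\varphi_J$ has coefficients $O(1)$ and vanishes off $\{x_i=e\}$. The operator $H$ commutes with multiplication by $1_e$, so $H(\varphi_J\chi_W)$ also vanishes there. As in (8),
$$\kappa Em_{\varphi_J,W}=E_\mu R_{J,W},\qquad R_{J,W}=o\,r^1\chi_J\tilde q_W-r^0\phi',$$
with $\phi'$ free of $x_i$. Hence, for every $\zeta$ free of $x_i$,
$$\langle v\,\zeta\,R_{J,W}\rangle=\langle w\,\chi_J\,\tilde q_W\,\zeta\rangle. \tag{10}$$
The coefficients of $\tilde q_W$ are $O(1)$, and that of $\chi_W$ is at least $b_0^{2d}$.

*Step 3: singular values.* Suppose $s_{i,e}\ge\delta$. The polynomial $w$ has degree at most $d$. Choose $T$ to maximize $N^{(d+1)|T|}|\hat w(T)|$. By (6), $|\hat w(T)|\ge\delta N^{-O(1)}$. Every coefficient of $w$ of degree greater than $|T|$ is at most $N^{-d-1}|\hat w(T)|$ in absolute value.

Keep only the pairs $(J,W)$ disjoint from $T$. Form the square matrix whose entry at row $(J,W)$ and column $(J',W')$ is (10) with $\zeta=\chi_{T\cup J'\cup W'}$. This entry is
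$$\sum_{W''\subset W}\hat{\tilde q}_W(W'')\;\hat w\big(T\cup(J\triangle J')\cup(W''\triangle W')\big).$$
The argument of $\hat w$ equals $T$ only if $J=J'$ and $W''=W'=W$. Otherwise it is a strictly larger set.

The matrix is therefore a diagonal matrix, with entries of absolute value at least $b_0^{2d}|\hat w(T)|$, plus a matrix with entries $O(N^{-d-1}|\hat w(T)|)$. It has $O(N^d)$ rows. For large $N$, all its singular values are at least $b_0^{2d}|\hat w(T)|/2$.

The functions $v\zeta$ used here are orthogonal, have norm $O(1)$, have no constant term, and have degree at most $t$. As in Appendix A, the linear part of $\xi\mapsto(E_\mu R_{J,W})_{J,W}$ thus has at least
$$2^{k-1-d}\binom{N-k-d}{d}\ge2\cdot4^{d+1}\binom Nd$$
singular values not smaller than $\eta\delta N^{-O(1)}$, for large $N$.

*Step 4: conclusion.* The operator $H$ has at most $4^d\binom Nd$ coefficients, and the $q_W$ together have at most $2^d\binom Nd$. For large $N$, the true parameter and the candidate channels on $S$ have at most $7\binom Nd$ coordinates. The total is at most $4^{d+1}\binom Nd$, and the moments are $N^{O(1)}$-Lipschitz in all of them. So Lemma 2 applies.

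With probability at least $1-\alpha$ over $\xi$, simultaneously for all $i$ and $e$, the condition $s_{i,e}\ge\delta$ makes the left side of (9) at least $\alpha\eta^2\delta^2N^{-O(1)}$. For a suitable $\gamma=(\alpha\eta\delta/N)^{O(1)}$ this contradicts (9). By Lemma 3(ii), every reported channel parameter is correct to within $O(\delta)$. Since $k$ is constant, the net has polynomial size.

Finally, the coefficients of $o$ solve the linear system
$$\sum_{|V|\le d}E\big[(1-C)\,((A^0)^{-1}\chi_{U\triangle V})(Z)\big]\,\hat o(V)=E\big[C\,((A^1)^{-1}\chi_U)(Z)\big],\qquad|U|\le d .$$
Its matrix is $\kappa^{-1}E_\mu[\chi_U\chi_V]$, whose smallest eigenvalue is at least $\eta/(2\kappa)$. Substituting sample means and estimated channels changes each entry by $O(\delta+\gamma)$. A suitable $\delta=(\eta\varepsilon/N)^{O(1)}$ therefore gives $\|o-\bar o\|_2\le\varepsilon$. Q.E.D.

**Appendix C: Proof of Theorem 3**

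Let $P^j=\bigotimes_iP_i^j$ be the column-stochastic matrix with entries $P(Z=z\mid X=x,C=j)$. Put
$$B^j=(\bar P^j)^{-1}P^j,\qquad \mathsf E=\operatorname{diag}(e^{ug}),\qquad \bar{\mathsf E}=\operatorname{diag}(e^{\bar u\bar g}).$$
Equality of the control tables gives $\bar\kappa=\kappa$ and $\bar\mu=B^0\mu$. Equality of the case tables then gives
$$\bar u^{-1}(G\mu-H\mu)=u^{-1}(\mathsf E\mu-\mu),\qquad G=(B^1)^{-1}\bar{\mathsf E}B^0,\quad H=(B^1)^{-1}B^0. \tag{11}$$
Each of $\mathsf E,G,H$ is a tensor product of $2\times2$ matrices with positive determinants. The matrix $H$ preserves total mass.

*Step 1: local spans.* The *span on $S$* of a table is the linear span of the functions of $x_S$ obtained by fixing all the other coordinates. For a vertex $i$, let $S_i$ consist of $i$ and its neighbors. Write $y$ for the values of the neighbors, and put
$$\rho(y)=\exp\Big(2h_i+2\sum_jJ_{ij}y_j\Big),\qquad \mathcal V_i=\{f:\ f(+,y)=\rho(y)f(-,y)\ \text{for all }y\}.$$

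If the vertices of a set $I$ are at mutual distance at least five, then the span of $\mu$ on $S=\bigcup_{i\in I}S_i$ is $\bigotimes_{i\in I}\mathcal V_i$. Indeed, changing the coordinates outside $S$ only multiplies the table by a function of the neighbors. This gives one inclusion.

For the other, each neighbor $j$ of $i$ has another neighbor $j^*$. By the conditions on cycles and distances, $j^*\notin S$, and $j$ is its only neighbor in $S$. Flipping $x_{j^*}$ multiplies the table by a nonconstant function of $x_j$. These flips can be made independently, and their products span all functions of the neighbors.

*Step 2: no product symmetry.* We show that if $Q=\bigotimes Q_j$ has all $\det Q_j>0$ and $Q\mu=\mu$, then $Q$ is the identity.

By Step 1, the part of $Q$ acting on $S_i$ preserves $\mathcal V_i$. Write this part as $\left(\begin{smallmatrix}q_1&q_2\\q_3&q_4\end{smallmatrix}\right)\otimes Q'$, with the levels of $x_i$ in the order $(-,+)$. Preservation means
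$$Q'(z,y)\,\big[q_3+q_4\rho(y)-\rho(z)\big(q_1+q_2\rho(y)\big)\big]=0\qquad\text{for all }z,y.$$
The numbers $q_1+q_2\rho(y)$ and $q_3+q_4\rho(y)$ cannot both vanish. So $\rho(z)$ is constant on the support of each column of $Q'$.

Changing a single neighbor changes $\rho$. Hence, for each neighbor $j$, the matrix $Q_j$ has just one nonzero entry in each column. Every vertex is a neighbor of some vertex, so this holds for all $j$. Since $Q\mu$ is positive, the two nonzero entries of $Q_j$ have the same sign. As $\det Q_j>0$, the matrix $Q_j$ is diagonal. A diagonal matrix that fixes $\mu>0$ is the identity.

*Step 3: splitting (11).* Take three vertices at mutual distance at least five, and call their sets $S_i$ the *sites*. Each of the four tables $\mu,\mathsf E\mu,G\mu,H\mu$ has a span on the union of the sites that is a tensor product of three local spans. At any one site the four local spans have the same dimension. Those of $\mu$ and $\mathsf E\mu$ meet only in zero, because $\mathsf E$ multiplies $\rho$ by a constant different from one.

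Fix one of the four tables. The other three cannot be assigned to distinct sites so that each has a different local span from the fixed table at its site. If they could, we would apply at each site a linear map whose kernel is the local span of the assigned table. This would annihilate those three tables but not the fixed one, contradicting (11).

Apply this with $\mu$ fixed. The table $\mathsf E\mu$ can be assigned to any site. So either one of $G\mu,H\mu$ has the same local spans as $\mu$ at all sites, or both differ from $\mu$ only at one common site. In the second case both differ from $\mathsf E\mu$ at the other two sites. This gives a forbidden assignment with $\mathsf E\mu$ fixed.

Thus one of $G\mu,H\mu$ has the local spans of $\mu$. By symmetry one of them has the local spans of $\mathsf E\mu$, and it must be the other one. Since these spans meet only in zero, (11) splits into two equations.

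One way of splitting gives $-\bar u^{-1}H\mu=u^{-1}\mathsf E\mu$, which is impossible on comparing total masses. Therefore
$$\bar u^{-1}H\mu=u^{-1}\mu,\qquad \bar u^{-1}G\mu=u^{-1}\mathsf E\mu .$$
Total mass gives $\bar u=u$. By Step 2, $H$ is the identity and $G=\mathsf E$. So $B^0=B^1=B$, say, and $\bar{\mathsf E}B=B\mathsf E$.

It follows that $g$ is constant on the support of each row of $B$. All slopes of $g$ are nonzero, so each $B_i$ has one nonzero entry in each row. Having unit column sums and positive determinant, $B_i$ is the identity. All the stated equalities follow. Q.E.D.

**Appendix D: Proof of Theorem 4**

Use the matrices $P_i^j$ of Appendix C, with levels in the order $(-,+)$. Put
$$B=\begin{pmatrix}1-\delta&0\\ \delta&1\end{pmatrix},\qquad\Omega=\operatorname{diag}(1,\omega),\qquad\bar\Omega=\operatorname{diag}(1-\delta+\delta\omega,\ \omega).$$
Both $B$ and $\Omega B\bar\Omega^{-1}$ are column-stochastic. Define
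$$\bar P_i^0=P_i^0B,\qquad \bar P_i^1=P_i^1\Omega B\bar\Omega^{-1},$$
and obtain $\bar\mu$ by applying $B^{-1}$ to coordinate $i$ of $\mu$. Leave the other channels unchanged. For small $\delta$, the table $\bar\mu$ is a positive law and Assumption 1 still holds.

Since $\bar P_i^0B^{-1}=P_i^0$, the control table is unchanged. Multiplication by $o$ is $\Omega\otimes\operatorname{diag}(o_{i,-})$, and multiplication by the modified odds is $\bar\Omega\otimes\operatorname{diag}(o_{i,-})$. Since $\bar P_i^1\bar\Omega B^{-1}=P_i^1\Omega$, the case table is unchanged as well. The new odds ratio is $\omega/(1-\delta+\delta\omega)\ne\omega$. Q.E.D.

# References

- Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anderson, T. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.
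- Bairey, E., Arad, I. and Lindner, N. (2019). Learning a local Hamiltonian from local measurements. *Phys. Rev. Lett.* 122.
- Ben-Moshe, D. (2020). Identification of linear regressions with errors in all variables. arXiv:1404.1473.
- Chen, X., Hu, Y. and Lewbel, A. (2008). Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. *Econom. Lett.* 100.
- de los Campos, G., Sorensen, D. and Toro, M. (2019). Imperfect linkage disequilibrium generates phantom epistasis. *G3* 9.
- Dudbridge, F. and Fletcher, O. (2014). Gene-environment dependence creates spurious gene-environment interaction. *Am. J. Hum. Genet.* 95.
- Greenland, S. (1980). The effect of misclassification in the presence of covariates. *Am. J. Epidemiol.* 112.
- Hahn, P. R. and Xia, M. (2016). A finite mixture model approach to regression under covariate misclassification. arXiv:1611.09408.
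- Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables. *J. Econometrics* 144.
- Kalai, A., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. *FOCS*.
- Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.
- Mahajan, A. (2006). Identification and estimation of regression models with misclassification. *Econometrica* 74.
- Nakamura, T. (1990). Corrected score function for errors-in-variables models. *Biometrika* 77.
- Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.
- Schennach, S. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108.
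- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51.
- Weinberg, C. (1986). Applicability of the simple independent action model to epidemiologic studies involving two factors and a dichotomous outcome. *Am. J. Epidemiol.* 123.
- Yu, G., Miller, D., Langefeld, C., Herrington, D. and Wang, Y. (2015). Asymmetric independence model for detecting interactions between variables. arXiv:1502.02984.
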